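\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{When Does the Optimal Algorithm for Prediction with\\ Expert Advice Follow a Perturbed Leader?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gravin, Peres and Sivan described the minimax algorithm for two and three experts as a random playout whose law depends on the current standings. We ask whether this dependence can be removed, that is, whether an optimal algorithm can follow a perturbed leader. For three experts it can, exactly. Under geometric stopping one subtracts independent exponential variables from the cumulative gains. For every finite horizon one subtracts correlated variables read off a simple random walk, and here i.i.d.\ noise loses a constant factor.

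For four and five experts it cannot. In both horizon models every perturbed leader loses a constant factor, however its noise is correlated and tuned. So does every algorithm that ranks the experts by random nondecreasing functions of their own cumulative gains. The proof uses a controlled random walk to determine the choice probabilities of asymptotically optimal algorithms in a region where three leaders are nearly tied, and shows that no such ranking produces them.
\end{abstract}

\section{Introduction}
In prediction with expert advice, a player follows one of $k$ experts at each step while an adversary gives every expert a gain of $0$ or $1$. The player's \emph{regret} is the expected amount by which his total gain falls short of the best expert's. The game lasts a known number $T$ of steps in the \emph{finite horizon model}. In the \emph{geometric horizon model} it stops before each step with probability $\delta$.

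Gravin, Peres and Sivan~\cite{GPS16} solved the geometric game for three experts. Their algorithm is probability matching: simulate the optimal adversary to the end of the game and follow the winner. Hannan's much older method~\cite{Hannan,KV}, \emph{following the perturbed leader}, also adds a random vector to the cumulative gains and follows the winner. The difference is that Hannan's vector is drawn without looking at the standings, whereas the optimal adversary consults them at every simulated step.

\paragraph{Questions and motivation.} We ask whether this difference matters.
\begin{enumerate}
\item Is some perturbed leader precisely minimax optimal, and with what noise?
\item When none is, can one at least attain the optimal leading constant?
\end{enumerate}
The optimal algorithm is not a mixture of multiplicative weights algorithms, even for two experts~\cite{GPS16}. These mixtures are the perturbed leaders whose noise is Gumbel with a random scale. Our questions ask whether the fault lies with the Gumbel law or with perturbation itself.

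\paragraph{Notation.} $G$ is the vector of cumulative gains and $g$ is the vector of gains in one step. We write $\one_S$ for the indicator of a set $S$ of experts, $\one$ for the all-ones vector, and $\partial_S$ for the derivative along $\one_S$. For three experts sorted so that $G_1\ge G_2\ge G_3$, we put
\[
d=G_1-G_2,\qquad h=G_1+G_2-2G_3 .
\]

\subsection*{Our contributions}
\paragraph{1. Two and three experts.} A perturbed leader is exactly minimax optimal for every $\delta$ and every $T$. In the geometric model, the algorithm of~\cite{GPS16} turns out to be the rule that subtracts an independent exponential handicap from each expert (Theorem~\ref{thm:geo3}). In the finite horizon model, Algorithm~\ref{alg:three} is optimal for three experts (Theorem~\ref{thm:fin3}). Its handicaps are correlated, and no i.i.d.\ noise attains even the leading constant (Theorem~\ref{thm:iid}).

\begin{algorithm}
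\caption{Optimal perturbed leader for three experts and a finite horizon}
\label{alg:three}
\begin{algorithmic}[1]
\FOR{each step, with $n$ further steps remaining after it}
\STATE Run a simple random walk from $0$ for $n$ or $n+1$ steps, as a fair coin decides
\STATE Let $R=2\cdot(\text{its maximum})-(\text{its final position})+1$
\STATE Give a uniformly random expert the handicap $0$
\STATE Cut $R$ at a uniform point, and give the two pieces to the other two experts as handicaps
\STATE Follow the expert whose cumulative gain minus handicap is largest
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{2. Four and five experts.} Our main result is that perturbation stops being optimal at $k=4$. There is a constant $\kappa>0$ such that, for $k=4,5$ and all long horizons in either model, every perturbed leader has regret at least $1+\kappa$ times the minimax regret (Theorems~\ref{thm:fin45} and~\ref{thm:geo45}). The noise may have any joint law, and the law may depend on the step and the horizon. The bound holds for all \emph{score rules}, which rank the experts by random nondecreasing functions of their own cumulative gains.

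The obstruction is easy to describe for a smooth additive noise. There $\partial_1\partial_2\partial_3$ of the expected perturbed maximum is the density of the event that experts $1,2,3$ tie for first place. Advancing a fourth expert can only reduce this density. For the minimax value, advancing a distant fourth expert \emph{increases} the same derivative.

\paragraph{3. Arbitrary number of experts.} For every $k\ge4$ there is a starting position from which all score rules lose a constant factor (Corollary~\ref{cor:allk}). In the geometric model with small $\delta$, a perturbed leader can therefore be optimal from every position if and only if $k\le3$.

\paragraph{Remarks.}
\begin{enumerate}
\item Our argument does not give a numerical value for $\kappa$.
\item For $k\ge6$ we do not know whether a perturbed leader can attain the optimal constant when all experts start level.
\item The lower bounds use the known limiting values of the game, stated in Fact~\ref{fact:limit}. For $k=5$ these come from recent computer-assisted work~\cite{CDa,CDb}. The other cases do not depend on it.
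\end{enumerate}

\paragraph{Comparison with multiplicative weights.} Multiplicative weights families are known to miss the minimax constant for two experts, and their regret is studied in~\cite{GPS17}. Arguments of that kind use the explicit form of the algorithm. A lower bound for all perturbed leaders has to find something that fails for four experts and not for three, since for three the class contains an optimal algorithm.

\paragraph{Related work.}
\textit{Classic works:} Cover~\cite{Cover} solved the game for two experts. Kalai and Vempala~\cite{KV} give each expert an exponential bonus, so our noise has the opposite sign. In discrete choice theory our sign gives the negative exponential, or exponomial, model~\cite{Daganzo,AS}. The quantity ``twice the maximum minus the position'' is Pitman's transform~\cite{Pitman}. The alternating signs of the mixed derivatives of choice probabilities are part of the Williams--Daly--Zachary theorem~\cite{McFadden}. Hofbauer and Sandholm~\cite{HS} and Kim and Tewari~\cite{KT} used conditions of this kind to show that particular regularized algorithms, with four or more actions, are not perturbed leaders. Those results exclude an exact representation of one algorithm. They do not show that any regret is lost.

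\textit{Recent works:} Random playouts that ignore the standings are analyzed in~\cite{RSS,ALST}, and by Terenin and Negrea~\cite{TN}, who start from~\cite{GPS16}. For the experts problem these works obtain the optimal order of regret. Players for three experts and a finite horizon that are optimal up to lower order terms appear in~\cite{ABG,KKW}. Drenska and Kohn~\cite{DK} identified the scaling limit of the game. It was computed for four experts in~\cite{BEZa,BEZb} and for five in~\cite{CDa,CDb,BEK}. Calder and Drenska~\cite{CDc} express the limiting value, when one expert is far ahead, through independent exponential variables. We know of no earlier work that decides whether a perturbed leader attains the minimax constant for a fixed $k\ge3$.

\section{Preliminaries}
\paragraph{Player.} We consider algorithms that, after $t$ steps, follow expert $i$ with a probability $p_i(t,G)$. The regret of an algorithm means its worst case over fixed sequences of gains. Gains in $[0,1]$ reduce to binary gains by independent rounding~\cite{GPS16}.

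\paragraph{Score rules.} A \emph{score rule} draws, at each step and independently of the gains, random nondecreasing functions $\sigma_1,\dots,\sigma_k$. It follows the expert with the largest $\sigma_i(G_i)$. The joint law of the functions is arbitrary and may depend on the step and the horizon. Scores may be pairs compared lexicographically, which allows for tie-breaking, and we assume that different experts almost surely have different scores. The rule is \emph{i.i.d.} if at each step the functions are i.i.d.\ conditionally on some auxiliary random variable.

A perturbed leader is a score rule with $\sigma_i(G_i)=G_i+Z_i$. Following $i$ with probability proportional to $\phi_t(G_i)$, for a positive nondecreasing $\phi_t$, is an i.i.d.\ score rule: add Gumbel noise to $\log\phi_t$. Mixtures of score rules are score rules.

\paragraph{Balanced adversary.} Following~\cite{GPS16}, an adversary is \emph{balanced} if at each step all experts have the same conditional expected gain. All algorithms then have the same expected regret against it. The \emph{split} $S$ is the balanced move that advances either $S$ or its complement, with probability $\frac12$ each. Up to multiples of $\one$, it changes $G$ by $\pm\one_S$.

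\paragraph{Coordinates.} We say that $x\in\R^k$ has \emph{coordinates} $(a,b,c)$ if
\[
x=a\one_{\{1,2\}}+b\one_{\{1,3\}}+c\one_{\{2,3\}}+\text{const}\cdot\one .
\]
Each of the splits $\{1,2\}$, $\{1,3\}$, $\{2,3\}$ moves one coordinate by a simple random walk step. For $k=3$ the coordinates are not unique, which does no harm. For $k=5$ they describe the face $x_4=x_5$. We identify this face with $\R^4$, so that $\partial_4$ moves both of the last two experts.

\paragraph{The limiting value.} Let $N=T$ or $N=1/\delta$ according to the model, and let $\eps=\sqrt{2/N}$. Let $V(t,G)$ be the minimax value, from position $G$ after $t$ steps, of the best expert's final total minus the player's future gain. We use the following results, with space and value both rescaled by $\sqrt2$ from the sources.

\begin{fact}\label{fact:limit}
Let $k\in\{4,5\}$. There are a function $u\in C^2(\R^k)$ and a continuous function $U$ on $[0,\infty)\times\R^k$, with $\partial_sU,\nabla U,\nabla^2U$ continuous for $s>0$. Both are symmetric in $x$ and increase by $\lambda$ when $\lambda\one$ is added to $x$. They have the following properties.
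\begin{enumerate}
\item[(a)] $u-\max_S\partial_S^2u=\max x$, \ $\partial_sU=\max_S\partial_S^2U$, \ and $U(0,x)=\max x$.
\item[(b)] $U(\lambda^2s,\lambda x)=\lambda U(s,x)$ for $\lambda>0$, \ $U(s,x)-\max x=O(\sqrt s)$, \ and $\int_0^\infty e^{-s}U(s,x)\,ds=u(x)$.
\item[(c)] Put $v(\tau,x)=u(x)$ and $\tau_{\max}=\infty$ in the geometric model, and $v(\tau,x)=U(1-\tau,x)$ and $\tau_{\max}=1$ in the finite model. Then $\eps V(t,G)-v(t/N,\eps G)\to0$ as $N\to\infty$, uniformly when $t/N\le\bar\tau<\tau_{\max}$ and $\eps(\max G-\min G)$ is bounded.
\item[(d)] At coordinates $a\ge b\ge c\ge0$ with $a>0$, we have $u=x_1+F$ for $k=4$ and $u=x_1+F+J$ for $k=5$, where
\begin{align*}
F&=\arctan(e^{-a})\cosh a\cosh b\cosh c-\operatorname{artanh}(e^{-a})\sinh a\sinh b\sinh c-\tfrac12\sinh(b-c),\\
J&=\int_a^\infty\gamma(y)\sinh(y-a)\sinh(y-b)\sinh(y-c)\,dy,\qquad
\gamma(y)=\frac1{2\sinh^8y}\int_0^y\frac{\sinh^6z}{\cosh^2z}\,dz .
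\end{align*}
\end{enumerate}
\end{fact}
The convergence is from~\cite{DK}. For $k=4$ the rest is \cite[Theorem~3.1]{BEZa} and \cite[Theorems~3.1 and~3.2, Proposition~3.1, Remark~3.5]{BEZb}. For $k=5$ it is \cite[Theorem~2.1]{CDa} and \cite[Theorem~2.1]{CDb}, whose variables $(z_1,z_2,z_3,z_4)$ are our $(a,b,-c,0)$.

\section{Finite horizon}
\paragraph{Two and three experts: an optimal perturbed leader.} Let $X_n$ be a simple random walk from $0$.

\begin{theorem}\label{thm:fin3}
For three experts and every $T\ge1$, Algorithm~\ref{alg:three} is minimax optimal. For two experts it is minimax optimal to add $X_n$ plus an independent uniform variable on $[-1,1]$ to the first expert and follow the leader, where $n$ is the number of steps after the current one.
\end{theorem}
The two-expert statement is a rewriting of Cover's algorithm. The proof is in Appendix~\ref{app:three}.

\paragraph{Lower bounds.} The next two theorems are proved in Appendix~\ref{app:lower}. In all our lower bounds, $\kappa$ is a positive absolute constant.

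\begin{theorem}\label{thm:iid}
For three experts and all sufficiently large $T$, every i.i.d.\ score rule has regret at least $1+\kappa$ times the minimax regret.
\end{theorem}

\begin{theorem}\label{thm:fin45}
For four or five experts and all sufficiently large $T$, every score rule has regret at least $1+\kappa$ times the minimax regret.
\end{theorem}

\section{Geometric horizon}
\paragraph{Two and three experts: exponential handicaps.} Let $\xi=\frac{1-\sqrt{1-(1-\delta)^2}}{1-\delta}$.

\begin{theorem}\label{thm:geo3}
Let $k\le3$ and $\delta\in(0,1)$. Let $H_1,\dots,H_k$ be independent with $\P[H_i>y]=\xi^y$ for $y\ge0$. Following the expert with the largest $G_i-H_i$ is minimax optimal from every integer starting position.
\end{theorem}
\begin{proof}
By~\cite{GPS16}, it is optimal from every such position to take $p_2=\xi^d/2$ when $k=2$, and to take $p_3=\xi^h/3$ and $p_2=\xi^d/2-\xi^h/6$ when $k=3$. By memorylessness, expert $2$ beats expert $1$ with probability $\xi^d/2$. Expert $3$ wins when $H_3$ is smallest and the other two handicaps exceed it by more than $G_1-G_3$ and $G_2-G_3$. This has probability $\xi^h/3$. Given that expert $3$ wins, his margins over the other two are i.i.d. So expert $2$ beats expert $1$ and loses to expert $3$ with probability $\xi^h/6$.
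\end{proof}

\paragraph{Four or more experts.} The following are also proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:geo45}
For four or five experts and all sufficiently small $\delta$, every score rule has regret at least $1+\kappa$ times the minimax regret.
\end{theorem}

\begin{corollary}\label{cor:allk}
Let $k\ge4$ and let $N$ be sufficiently large, in either model. Start four experts at $0$ and the others at $-\ell$, for an integer $\ell\ge N\log N$. From this position every score rule has regret at least $1+\kappa/2$ times the minimax regret.
\end{corollary}

\section{Connections to random walk}
It is not enough to show that $\nabla v$ is not a score rule. An algorithm that is optimal from the start is free to differ from $\nabla v$ at positions that a good adversary avoids. For example, the four-expert comb adversary of~\cite{GPS16} stays, in the limit, on the plane $c=0$, while our obstruction lies near the ray $a=b=c$. We show that there is no such freedom in the cone $a>b>c>0$.

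Let $k\in\{4,5\}$ in either model, or let $k=3$ in the finite model, with $v$ given by~\eqref{eq:U3} below. Put $j=\min(k,4)$. For $G\in\{0,\dots,t\}^j$, let $q(t,G)$ be the probability of following an expert numbered $j$ or higher. Fix $\tau_*\in(0,\tau_{\max})$, and put $t_*=\lfloor\tau_*N\rfloor$ and $L=\lceil\eps^{-3/2}\rceil$. We average over a short window of time:
\[
\langle\phi\rangle=\frac{\eps^j}{L}\sum_{t=t_*+L}^{t_*+2L-1}\ \sum_{G\in\{0,\dots,t\}^j}\phi(t,G),
\qquad \hat x=\hat x(t,G)=\eps\Big(G-\frac t2\one\Big).
\]
Let $\Omega\subset\R^j$ be the open set of points that have coordinates with $a>b>c>0$ and $3a^2<\tau_*$.

\begin{theorem}\label{thm:unique}
Take any sequence of algorithms $p(t,G)$, with $N\to\infty$, whose regret is $1+o(1)$ times the minimax regret. Then for every $\psi\in C_c^\infty(\Omega)$,
\[
\langle\psi(\hat x)\,q\rangle\longrightarrow\int\psi(x)\,\partial_jv(\tau_*,x)\,dx .
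\]
\end{theorem}

\paragraph{Main idea behind the analysis.} Think of $a,b,c$ as three particles on a half-line, of which the adversary moves one at a time. He loses nothing unless he moves a particle that is strictly ahead of the other two, or leaves the half-line. He can therefore let two particles leapfrog outwards and then walk the third into place. An optimal algorithm must remain optimal wherever this walk can go. The walk starts on the boundary of the permitted region, so at three stages we pay a small price to leave it, and check that the price is negligible compared with the chance of success. This is a discrete form of the strong maximum principle and the Hopf lemma for degenerate equations (compare~\cite{Bony}). The proof is in Appendix~\ref{app:unique}.

\begin{thebibliography}{99}\small
\bibitem{ABG} Y. Abbasi-Yadkori, P. Bartlett, V. Gabillon. Near minimax optimal players for the finite-time 3-expert prediction problem. NeurIPS 2017.
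\bibitem{ALST} J. Abernethy, C. Lee, A. Sinha, A. Tewari. Online linear optimization via smoothing. COLT 2014.
\bibitem{AS} A. Alptekino\u{g}lu, J. Semple. The exponomial choice model: a new alternative for assortment and price optimization. Operations Research, 2016.
\bibitem{BEK} E. Bayraktar, I. Ekren, N. Kolliopoulos. Prediction with five experts and geometric stopping: a probabilistic construction and analytic verification. arXiv:2609.17986.
\bibitem{BEZb} E. Bayraktar, I. Ekren, X. Zhang. Finite-time 4-expert prediction problem. arXiv:1911.10936.
\bibitem{BEZa} E. Bayraktar, I. Ekren, Y. Zhang. On the asymptotic optimality of the comb strategy for prediction with expert advice. arXiv:1902.02368.
\bibitem{Bony} J.-M. Bony. Principe du maximum, in\'egalit\'e de Harnack et unicit\'e du probl\`eme de Cauchy pour les op\'erateurs elliptiques d\'eg\'en\'er\'es. Ann. Inst. Fourier, 1969.
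\bibitem{CDa} J. Calder, N. Drenska. An explicit solution of the five-expert prediction PDE and the exact optimality set of COMB. arXiv:2609.14892.
\bibitem{CDb} J. Calder, N. Drenska. The finite-horizon five-expert prediction problem. arXiv:2609.38035.
\bibitem{CDc} J. Calder, N. Drenska. On prediction from expert advice with more than five experts. arXiv:2610.05186.
\bibitem{Cover} T. Cover. Behavior of sequential predictors of binary sequences. Fourth Prague Conference on Information Theory, 1965.
\bibitem{Daganzo} C. Daganzo. \emph{Multinomial Probit}. Academic Press, 1979.
\bibitem{DK} N. Drenska, R. Kohn. Prediction with expert advice: a PDE perspective. J. Nonlinear Science, 2020.
\bibitem{GPS16} N. Gravin, Y. Peres, B. Sivan. Towards optimal algorithms for prediction with expert advice. SODA 2016; arXiv:1409.3040.
\bibitem{GPS17} N. Gravin, Y. Peres, B. Sivan. Tight lower bounds for multiplicative weights algorithmic families. ICALP 2017.
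\bibitem{Hannan} J. Hannan. Approximation to Bayes risk in repeated play. Contributions to the Theory of Games III, 1957.
\bibitem{HS} J. Hofbauer, W. Sandholm. On the global convergence of stochastic fictitious play. Econometrica, 2002.
\bibitem{KV} A. Kalai, S. Vempala. Efficient algorithms for online decision problems. J. Comput. System Sci., 2005.
\bibitem{KT} B. Kim, A. Tewari. On the optimality of perturbations in stochastic and adversarial multi-armed bandit problems. arXiv:1902.00610.
\bibitem{KKW} V. Kobzar, R. Kohn, Z. Wang. New potential-based bounds for prediction with expert advice. COLT 2020.
\bibitem{McFadden} D. McFadden. Econometric models of probabilistic choice. In \emph{Structural Analysis of Discrete Data with Econometric Applications}, 1981.
\bibitem{Pitman} J. Pitman. One-dimensional Brownian motion and the three-dimensional Bessel process. Adv. Appl. Probab., 1975.
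\bibitem{RSS} A. Rakhlin, O. Shamir, K. Sridharan. Relax and randomize: from value to algorithms. NeurIPS 2012.
\bibitem{TN} A. Terenin, J. Negrea. Bayesian algorithms for adversarial online learning: from finite to infinite action spaces. arXiv:2502.14790.
\end{thebibliography}

\appendix
\section{Three experts, finite horizon}\label{app:three}
Let $Y_n$ be $X_n$ or $X_{n+1}$, as a fair coin decides. For integers $m$ put
\[
\pi_n(m)=\P[Y_n=m],\qquad Q_n(m)=\P[Y_n>m]+\tfrac12\pi_n(m),\qquad f_n(m)=\E(Y_n-m)_+ .
\]
If $m\equiv n\pmod2$ then $\pi_n(m)=\frac12\P[X_n=m]$. Otherwise $\pi_n(m)$ is the average of $\pi_n(m\pm1)$. Hence $\pi_n$ is nonincreasing on $m\ge0$, and $\pi_n(0)=\pi_n(1)$ for odd $n$. Since $f_{n+1}(m)$ is the average of $f_n(m\pm1)$, and $f_n(m)-f_n(m+1)=\P[Y_n>m]$, we have
\begin{equation}\label{eq:f}
\begin{aligned}
f_n(m)&=f_{n+1}(m)-\tfrac12\pi_n(m),\\
f_n(m\pm1)&=f_{n+1}(m)\mp Q_n(m),\\
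f_n(m\pm2)&=f_{n+1}(m)\mp2Q_n(m)+\tfrac12\pi_n(m)+\pi_n(m\pm1).
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:probs}
At a sorted position, Algorithm~\ref{alg:three} has $p_3=\frac23Q_n(h)$ and $p_2=Q_n(d)-\frac13Q_n(h)$.
\end{lemma}
\begin{proof}
Condition on $R$, and write $\rho(m)=\frac12(1-m/R)_+$. Expert $3$ wins when his handicap is $0$ and the first expert's handicap lies between $G_1-G_3$ and $R-(G_2-G_3)$. This has probability $\frac23\rho(h)$.

Expert $2$ cannot win if expert $1$ has handicap $0$. If his own handicap is $0$, he wins with probability $2\rho(d)$. If expert $3$ has handicap $0$, expert $2$ wins when his handicap is below both $(h-d)/2$ and $(R-d)/2$, which has probability $\rho(d)-\rho(h)$. The average of the three cases is $\rho(d)-\frac13\rho(h)$.

It remains to show that $\E\rho(m)=Q_n(m)$ for integers $m\ge0$. Fix the length of the walk, and let $M$ be its maximum and $X$ its final position. By reflection,
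\[
\P[M=i,\ X=s]=\P[X=2i-s]-\P[X=2i-s+2]\qquad(i\ge\max(s,0)).
\]
So given $R$, the position $X$ is uniform on $\{1-R,3-R,\dots,R-1\}$. Adding an independent uniform variable on $[-1,1]$ makes it uniform on $[-R,R]$. The probability that this sum exceeds $m$ is therefore $\E\rho(m)$. It is also $\P[X>m]+\frac12\P[X=m]$. Now average over the two lengths.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fin3}]
Define $\Phi_n(G)=G_1+f_n(d)+\frac13f_n(h)$ at sorted positions, and extend it symmetrically. Consider
\[
\Phi_n(G+g)-p\cdot g-\Phi_{n+1}(G),
\]
with $p$ from Lemma~\ref{lem:probs}. Tied experts have equal probabilities, so we may number them with those who gain first. Then both $G$ and $G+g$ are sorted. By~\eqref{eq:f} the expression takes the following values.
\[
\begin{array}{c|c|c}
\text{experts who gain}&\text{change in }(d,h)&\text{value}\\\hline
\{1\},\ \{2,3\}&\pm(1,1)&0\\
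\{1,3\},\ \{2\}&\pm(1,-1)&0\\
\{1,2\},\ \{3\}&\pm(0,2)&-\frac12\pi_n(d)+\frac16\pi_n(h)+\frac13\pi_n(h\pm1)\\
\emptyset,\ \{1,2,3\}&(0,0)&-\frac12\pi_n(d)-\frac16\pi_n(h)
\end{array}
\]
We have $h\ge d$, and the move $\{3\}$ occurs only when $h\ge d+2$. So every value is at most $0$. Since $\Phi_0(G)\ge\max G$, summing over the steps bounds the regret by $\Phi_T(0)$.

For a matching lower bound, use the balanced adversary of~\cite{GPS16}. It splits a leader from the other two experts, except that it advances one uniformly random expert when all three are level. Every outcome lies in the first two rows of the table and changes $d$ by one. If $T$ is odd, then $d$ is odd at the end. Since $f_0(m)=0$ for $m\ge1$, we then have $\Phi_0(G)=\max G$, and the regret equals $\Phi_T(0)$.

If $T$ is even, the adversary first advances a uniformly random pair, and then continues as before. The first move is balanced and leaves $d=0$. Its value in the table is $\frac13(\pi_{T-1}(1)-\pi_{T-1}(0))=0$. So the regret is again $\Phi_T(0)$. In both cases the adversary is balanced, so every algorithm has this regret against it.

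For two experts, replace $Y_n$ by $X_n$ and delete the terms in $h$. The identities~\eqref{eq:f} still hold, $\Phi_0=\max$, and the stated rule has $p_2=Q_n(d)$. Advancing exactly one expert has value $0$ and the other moves have value at most $0$. The same argument applies.
\end{proof}

\paragraph{The limit for three experts.} From any integer position, the first adversary above and the bound $\Phi_0-\max\le\frac13$ give $\Phi_{T-t}-\frac13\le V(t,\cdot)\le\Phi_{T-t}$. By the central limit theorem, Fact~\ref{fact:limit}(c) holds for $k=3$ in the finite model with
\begin{equation}\label{eq:U3}
v(\tau,x)=x_1+f(d)+\tfrac13f(h),\qquad f(m)=\E\big(\sqrt{2(1-\tau)}\,Z-m\big)_+ .
\end{equation}
Here $x$ is sorted, $d$ and $h$ are computed from $x$, and $Z$ is standard normal.

The symmetric extension of $v$ is $C^1$ in $\tau<1$ and $C^2$ in $x$. Indeed, the formula is unchanged when $x_1$ and $x_2$ are exchanged, because $f(-d)=f(d)+d$. When $x_2$ and $x_3$ are exchanged, with $y=x_2-x_3$, it changes by $f(d+y)+\frac13f(d-y)-f(d)-\frac13f(d+2y)$, which vanishes to third order at $y=0$.

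\section{Proof of Theorem~\ref{thm:unique}}\label{app:unique}
In the finite model put $\delta=0$, so that $\delta N$ is $0$ or $1$. Fix $\bar\tau\in(\tau_*,\tau_{\max})$. All times below are at most $\bar\tau N$, and all positions have $\eps(\max G-\min G)$ bounded. Error terms are uniform over such states. A position $G$ has \emph{scaled} position $\eps G$.

\subsection{The loss of a split}
Define the \emph{loss} of the split $S$ by the continuous function
\[
\Lambda_S(\tau,x)=\delta N\,(v-\max x)-\partial_\tau v-\partial_S^2v .
\]
We use only the three splits that move one coordinate.

\begin{lemma}\label{lem:loss}
Their losses are nonnegative. At coordinates $a,b,c\ge0$, moving a coordinate that is not strictly larger than both of the others has zero loss.
\end{lemma}
\begin{proof}
Permuting experts $1,2,3$ permutes the coordinates together with their splits. So for the second statement it suffices to treat $S=\{1,3\}$ and $S=\{2,3\}$ when $a\ge b\ge c\ge0$.

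For $k=3$ we have $-\partial_\tau f=f''$. At a sorted point, \eqref{eq:U3} gives zero loss for these two splits, and $\Lambda_{\{1,2\}}=f''(d)-f''(h)\ge0$.

For $k=4,5$, nonnegativity is Fact~\ref{fact:limit}(a). For fixed $a$, the functions $F$ and $J$ are linear combinations of $e^{\pm b\pm c}$. They are therefore fixed by $\partial_b^2$ and $\partial_c^2$, which proves the claim in the geometric model (on the boundary, by continuity). In the finite model, integrating against test functions of $x$ and using Fact~\ref{fact:limit}(b) gives
\[
\int_0^\infty e^{-s}\,(\partial_sU-\partial_S^2U)\,ds=u-\max x-\partial_S^2u
\]
for almost every $x\in\R^k$. The integrand is continuous and nonnegative. By Fatou's lemma the left side is at most the right side at every $x$. So the integrand vanishes wherever the right side does.
\end{proof}

\subsection{The excess of an algorithm}
Let $W(t,G)$ be the analogue of $V(t,G)$ when the player uses the given algorithm and the adversary responds optimally. Put $w=W-\max G\ge0$. Then
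\begin{equation}\label{eq:dp}
w(t,G)=(1-\delta)\max_{g\in\{0,1\}^k}\big[W(t+1,G+g)-\max G-p(t,G)\cdot g\big].
\end{equation}
The \emph{excess} of the algorithm is
\[
D(t,G)=\eps W(t,G)-v(t/N,\eps G).
\]
Since $W\ge V$, we have $D\ge-o(1)$. The hypothesis of the theorem says that $D(0,0)\to0$.

\begin{lemma}\label{lem:spread}
Starting from $(t,G)$, let the adversary play splits until a stopping time. Define its \emph{cost} as $1/N$ times the expected sum of their losses. Then every event of probability $P>0$ contains an outcome whose final state has
\[
D\le 2e^{\bar\tau}\,\frac{D(t,G)_++\mathrm{cost}+o(1)}{P}.
\]
\end{lemma}
\begin{proof}
Averaging over the two outcomes $g$ of a split in~\eqref{eq:dp} gives
\[
W(t,G)\ge\delta\max G+(1-\delta)\big(\E W(t+1,G+g)-\tfrac12\big).
\]
We have $v(\tau,x+\eps\one-\eps\one_S)=v(\tau,x-\eps\one_S)+\eps$ and $\eps^2/2=1/N$. So Taylor's theorem gives
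\[
\delta\max x+(1-\delta)\big(\E v(\tau+\tfrac1N,x+\eps g)-\tfrac\eps2\big)=v(\tau,x)-\frac{\Lambda_S(\tau,x)+o(1)}N .
\]
Hence $D(t,G)\ge(1-\delta)\E D(t+1,G+g)-(\Lambda_S+o(1))/N$. Iterate this up to the stopping time. The accumulated discount factor is at least $\frac12e^{-\bar\tau}$ for large $N$, and $D\ge-o(1)$ off the event. The bound follows.
\end{proof}

\begin{lemma}\label{lem:walk}
A walk on $\mathbb Z$ or $\mathbb Z^2$ starts at a point $z$ with positive coordinates. At each step one coordinate, chosen according to the past, makes a fair $\pm1$ move. The walk stops when it reaches $z'$ or a coordinate reaches $0$, and it stays in a bounded set. Let $\Pi$ denote the product of the coordinates, and assume $\Pi(z')>0$. Then the walk reaches $z'$ within $|z'|^2$ steps with probability at least $\frac23\Pi(z)/\Pi(z')$.
\end{lemma}
\begin{proof}
Write $Z_t$ for the walk. The processes $|Z_t|^2-t$, $\Pi(Z_t)$ and $\Pi(Z_t)(|Z_t|^2-3t)$ are martingales. The first shows that the duration has finite mean. The second shows that $z'$ is reached with probability $\Pi(z)/\Pi(z')$. The third shows that the mean duration given this event is $(|z'|^2-|z|^2)/3$. Apply Markov's inequality.
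\end{proof}

\subsection{Reaching the whole cone}
\begin{lemma}\label{lem:reach}
Let $a>b>c>0$ with $3a^2<\tau_*$, and let $\eta_0>0$. For large $N$ there is a state $(t_*,G_*)$, reachable by our three splits, with scaled coordinates within $\eta_0$ of $(a,b,c)$ and with $D(t_*,G_*)\le o(1)$.
\end{lemma}
\begin{proof}
Write $(A,B,C)$ for the unscaled coordinates. Let $m,m',m'',n$ be the integer parts of $a/\eps,b/\eps,c/\eps,\eta/\eps$, where $0<\eta<a/10$. There are four legs. In each of the first three we let $N\to\infty$ and then $\eta\to0$. The target of the leg does not depend on $\eta$, so this produces a state at the target with excess at most $o(1)$. The next leg starts from that state.

\emph{From the origin to $(m,m,0)$.} Move $A$ until $|A|=n$, and then move $B$ until $|B|=n$. This takes $2n^2$ steps on average and ends at $(n,n,0)$ with probability $\frac14$. So it ends there within $16n^2$ steps with probability at least $\frac18$. Stop if it does not. All three losses vanish at the origin, so by continuity the cost is at most $\eta^2\omega(\eta)$, where $\omega(\eta)\to0$ as $\eta\to0$.

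Now always move the smaller of $A$ and $B$, and move $A$ when they are equal. Stop when one of them is $0$, when both are $m$, or after $2m^2$ steps. The larger coordinate can grow only from a tie, so neither exceeds $m$. These moves cost nothing by Lemma~\ref{lem:loss}. By Lemma~\ref{lem:walk} they reach $(m,m,0)$ with probability at least $\frac23n^2/m^2$. The whole leg thus succeeds with probability at least $\eta^2/(12a^2)-o(1)$. Lemma~\ref{lem:spread} gives a state at $(m,m,0)$ with $D\le O(\omega(\eta))+o(1)$.

\emph{From $(m,m,0)$ to $(m,m',0)$.} Move $B$ until it equals $m'$ or $m+n$, for at most $(m+n)^2$ steps. By Lemma~\ref{lem:walk} applied to $m+n-B$, it reaches $m'$ with probability at least $\frac23n/(m+n)$. There is a loss only when $B>m$. The expected number of visits to $m+n-i$ is at most $2i$, so the expected number of steps with $B>m$ is at most $n^2$. The cost is therefore $O(\eta^2)$. Lemma~\ref{lem:spread} gives a state at the target with $D\le O(\eta)+o(1)$.

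\emph{From $(m,m',0)$ to $(m,m',m'')$.} Move $C$ until it equals $m''$ or $-n$, for at most $(m+n)^2$ steps. There is a loss only when $C<0$, and the same estimates apply.

\emph{Waiting.} The first three legs take at most $(0.16+2+2\cdot1.21)a^2/\eps^2<3a^2N$ steps, which is less than $t_*$ for large $N$. Fix $\eta<\frac12\min(\eta_0,a-b,b-c)$. Move $B$ until time $t_*$, stopping early if $|B-m'|=n$. This costs nothing. By the invariance principle, the probability of not stopping early is bounded below as $N\to\infty$. Apply Lemma~\ref{lem:spread} once more.
\end{proof}

\begin{lemma}\label{lem:window}
Let $K\subset\Omega$ be compact. Then $D(t,G)\to0$ uniformly over $t_*+L\le t\le t_*+2L$ and $\hat x(t,G)\in K$.
\end{lemma}
\begin{proof}
Cover $K$ by finitely many balls of radius $\eta_0$ centered in $K$, and apply Lemma~\ref{lem:reach} to the coordinates of each center. Given $(t,G)$, let $G_*$ be the state obtained for a ball containing $\hat x(t,G)$.

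A split $S$ changes $G-\frac t2\one$ by $\pm(\one_S-\frac12\one)$, so $G_*-\frac{t_*}2\one=O(1/\eps)$. Hence $G-G_*=\frac{t-t_*}2\one+O(1/\eps)$. Since $\eps L\to\infty$, its entries lie between $0$ and $t-t_*$. They differ from one another by $O(\eta_0/\eps)$.

The adversary can go from $(t_*,G_*)$ to $(t,G)$ by advancing expert $i$ in the first $(G-G_*)_i$ steps. In all but $O(\eta_0/\eps)$ of the steps all experts gain the same amount, and $\max G$ minus the player's gain does not change. In each other step it falls by at most $1$. So~\eqref{eq:dp} gives
\[
w(t_*,G_*)\ge(1-\delta)^{2L}\,w(t,G)-O(\eta_0/\eps).
\]
Now $L/N\to0$ and $\eps w(t_*,G_*)$ is bounded. Also $v-\max x$ is continuous in time, locally Lipschitz in $x$, and invariant along $\one$. Hence $D(t,G)\le O(\eta_0)+o(1)$. Since $\eta_0$ is arbitrary and $D\ge-o(1)$, the lemma follows.
\end{proof}

\subsection{From values to probabilities}
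Regard $\widehat W=\eps(W-t/2)$ as a function of $t$ and $\hat x$. By Lemma~\ref{lem:window}, $\widehat W(t,\hat x)-v(\tau_*,\hat x)\to0$ in the window, uniformly on compact subsets of $\Omega$.

Let $y=\one_{\{j\}}-\frac12\one\in\R^j$. Advancing the experts numbered $j$ or higher moves $\hat x$ by $\eps y$ and earns the player $q$. Advancing the others moves $\hat x$ by $-\eps y$ and earns him $1-q$. Since $\delta w=O(\eps)$, equation~\eqref{eq:dp} gives, for both signs,
\[
\pm\big(q-\tfrac12\big)\ \ge\ \frac{\widehat W(t+1,\hat x\pm\eps y)-\widehat W(t,\hat x)}{\eps}-O(\eps).
\]
Multiply by a nonnegative $\psi\in C_c^\infty(\Omega)$, average, and sum by parts. The two ends of the window contribute $O(1/(\eps L))=o(1)$. The right side becomes
\[
\Big\langle\frac{\psi(\hat x\mp\eps y)-\psi(\hat x)}\eps\,\widehat W\Big\rangle+o(1)
\ \longrightarrow\ \pm\int\psi\ y\cdot\nabla v=\pm\int\psi\,\big(\partial_jv-\tfrac12\big).
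\]
The two signs together prove Theorem~\ref{thm:unique} for nonnegative $\psi$. Every test function is a difference of two nonnegative ones. \qed

\section{Proofs of the lower bounds}\label{app:lower}
If one of Theorems~\ref{thm:iid}, \ref{thm:fin45} and~\ref{thm:geo45} failed for every $\kappa>0$, there would be a sequence of rules of the stated kind satisfying the hypothesis of Theorem~\ref{thm:unique}. We derive a contradiction in each case.

\subsection{Four and five experts}
\begin{claim}\label{cl:sign}
For $k=4,5$ there is a point with $a>b>c>0$ near which $u$, as a function on $\R^4$, is smooth and $\partial_1\partial_2\partial_3\partial_4u>0$.
\end{claim}
\begin{proof}
The coordinates are
\[
a=\tfrac12(x_1+x_2-x_3-x_4),\quad b=\tfrac12(x_1-x_2+x_3-x_4),\quad c=\tfrac12(-x_1+x_2+x_3-x_4).
\]
So on functions of $(a,b,c)$,
\[
16\,\partial_1\partial_2\partial_3\partial_4=\big(\partial_a^2-(\partial_b-\partial_c)^2\big)\big(\partial_a^2-(\partial_b+\partial_c)^2\big).
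\]
On a function of $a$ times $e^{\pm b\pm c}$, and hence on $F$ and $J$, this operator equals $\partial_a^2(\partial_a^2-4)$. The formulas for $F$ and $J$ are smooth on $\{a>0\}$. By continuity it suffices to find a positive value on the ray $a=b=c$.

Expanding $\arctan$ and $\operatorname{artanh}$ in powers of $e^{-a}$ gives
\[
F=\tfrac12e^{c-b}+\sum_{n\ge1}\frac{(-1)^{n-1}}{4n^2-1}\,e^{-2na}\cosh\big(b-(-1)^nc\big).
\]
The operator $\partial_1\partial_2\partial_3\partial_4$ kills the first term and multiplies the $n$th summand by $n^2(n^2-1)$. On the ray, as $a\to\infty$,
\[
\partial_1\partial_2\partial_3\partial_4F=-\tfrac45e^{-4a}+\tfrac{72}{35}e^{-6a}\cosh2a+O(e^{-8a})=\big(\tfrac8{35}+o(1)\big)e^{-4a}.
\]

Next, $\partial_a^2J=J+E$ with $E=\gamma(a)\sinh(a-b)\sinh(a-c)$. Hence $\partial_a^2(\partial_a^2-4)J=\partial_a^2E-3E-3J$, which on the ray equals $2\gamma(a)-3J$. From its definition, $\gamma(y)\sim2e^{-4y}$ as $y\to\infty$. So on the ray
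\[
J=\int_0^\infty\gamma(a+y)\sinh^3y\,dy\sim2e^{-4a}\int_0^\infty e^{-4y}\sinh^3y\,dy=\tfrac4{35}e^{-4a}.
\]
Therefore $\partial_1\partial_2\partial_3\partial_4J\sim\frac1{16}(4-\frac{12}{35})e^{-4a}=\frac8{35}e^{-4a}$. Both contributions are positive for large $a$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:fin45} and~\ref{thm:geo45}]
For a score rule,
\[
q(t,G)=\E\prod_{i=1}^3\one\Big[\sigma_i(G_i)<\max_{l\ge4}\sigma_l(G_4)\Big].
\]
The $i$th factor is nonincreasing in $G_i$ and does not involve the other two of $G_1,G_2,G_3$. Writing $\Delta_i$ for the forward difference in $G_i$, we get $\Delta_1\Delta_2\Delta_3\,q\le0$.

Multiply this by $\eps^{-3}\psi(\hat x)$ for a nonnegative $\psi\in C_c^\infty(\Omega)$, average, and sum by parts three times. As $q$ is bounded, we obtain $\langle q\,(\partial_1\partial_2\partial_3\psi)(\hat x)\rangle\ge-o(1)$. By Theorem~\ref{thm:unique}, $\int\partial_4v\,\partial_1\partial_2\partial_3\psi\ge0$. That is,
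\[
\partial_1\partial_2\partial_3\partial_4\,v(\tau_*,\cdot)\le0\quad\text{as a distribution on }\{a>b>c>0,\ 3a^2<\tau_*\}.
\]
This holds for every $\tau_*\in(0,\tau_{\max})$. In the geometric model, a large $\tau_*$ contradicts Claim~\ref{cl:sign}.

In the finite model, scaling gives the same inequality for $U(1,\cdot)$ on the part of the cone $a>b>c>0$ where $3a^2(1-\tau_*)<\tau_*$. Letting $\tau_*\to1$ gives it on the whole cone. By scaling again it holds there for every $U(s,\cdot)$. Integrating against $e^{-s}ds$ gives it for $u$, which contradicts Claim~\ref{cl:sign}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:allk}]
Let $r_4$ be the minimax regret for four experts. Let the adversary give experts $5,\dots,k$ the same gains as expert $4$. A score rule then acts as a four-expert score rule, whose fourth score at cumulative gain $m$ is the largest of $\sigma_4(m)$ and $\sigma_i(m-\ell)$ for $i\ge5$. Its regret is at least $(1+\kappa)r_4$.

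A player who ignores experts $5,\dots,k$ can guarantee regret at most $r_4+\E(\theta-\ell)_+\le r_4+1$, where $\theta$ is the length of the game. Since $r_4\to\infty$, the corollary follows.
\end{proof}

\subsection{Three experts with i.i.d.\ scores}
\begin{proof}[Proof of Theorem~\ref{thm:iid}]
Condition on $\sigma_3$ and the auxiliary variable, and let $\rho(m,G_3)$ be the conditional probability that $\sigma_1(m)<\sigma_3(G_3)$. Then $q=\E[\rho(G_1,G_3)\rho(G_2,G_3)]$. For test functions $\phi$ and $\chi\ge0$, the sum over $G_1$ and $G_2$ below is therefore an expected square, and
\[
\langle\phi(\hat x_1)\,\phi(\hat x_2)\,\chi(\hat x_3)\,q\rangle\ge0 .
\]

Take $\tau_*=\frac12$. Then $\Omega$ contains all points with $x_1>x_2>x_3$ and $x_1-x_3<\frac13$. By~\eqref{eq:U3}, $\partial_3v=\frac23\Psi(x_1+x_2-2x_3)$ there, where $\Psi$ is the standard normal tail. Theorem~\ref{thm:unique} also applies with experts $1$ and $2$ exchanged. Since $0\le q\le1$, its conclusion extends to test functions whose support meets the plane $x_1=x_2$.

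Let $\phi$ be supported in $(0,\frac13)$, pass to the limit, and then let $\chi$ concentrate at $0$. This gives
\[
\iint\phi(\alpha)\,\phi(\beta)\,\Psi(\alpha+\beta)\,d\alpha\,d\beta\ge0 .
\]
Letting $\phi$ approach linear combinations of two point masses, we obtain $\Psi(2\alpha)\Psi(2\beta)\ge\Psi(\alpha+\beta)^2$ for all $\alpha,\beta\in(0,\frac13)$. This is false for $\alpha\ne\beta$, because $\Psi$ is strictly log-concave.
\end{proof}

\end{document}
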